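# Sharp Asymptotics for Heat Kernel Optimal Transport: Rates and Expansions in the Unbalanced Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional solvers for optimal transport on a manifold replace the squared distance by a logarithm of the heat kernel. Houédry, Legheraba, Buecher and Courty proved that the resulting entropic cost converges to the balanced or unbalanced transport cost, without a rate. We show that the error in their theorem has exact order $\varepsilon\log(1/\varepsilon)$ for every pair of nonzero measures, and we bound it on both sides with optimal constants. For measures of finite entropy we compute the error up to $o(\varepsilon)$. For bounded densities, in the normalization where Sinkhorn iterations are heat convolutions, we expand the unbalanced cost to second order. The second coefficient is a Fisher information minus a new term, which accounts for the response of the relaxed marginals. No assumption is made on the cut locus or on the regularity of the transport map.

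## 1 Introduction

**Heat kernel OT.** Entropic optimal transport (OT) is computed by repeated convolutions against a kernel. On a manifold, Solomon et al. [2] proposed to use the heat kernel $\mathcal H_{\varepsilon/4}$, which amounts to using the cost $\widehat C_\varepsilon=-\varepsilon\log\mathcal H_{\varepsilon/4}$. Houédry et al. [1, Theorem 3.1] justified this for balanced and unbalanced OT (UOT) by proving that
$$\mathrm{UOT}^\tau_{\widehat C_\varepsilon,\varepsilon/4}(P,Q)\longrightarrow \mathrm{UOT}^\tau_{d^2}(P,Q)\qquad(\varepsilon\to0).$$
Their argument is qualitative. Since the solvers become unstable for small $\varepsilon$, it is useful to know how large the error is and whether it can be removed.

**Small-noise expansions.** Much is known in the balanced case. The first-order term of the Schrödinger problem was found in [3, 4], and the second-order term by Conforti and Tamanini [5] and, in Euclidean space, by Chizat et al. [6]. For fixed costs on flat spaces, rates are proved in [7, 8] and expansions up to $o(\varepsilon)$ in [9, 10, 11]. The recent result of Nenna, Pass, Pegon and Tocquec [11] allows general non-degenerate costs. It requires a $C^{2,1}$ duality gap and Lipschitz densities bounded below.

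For the unbalanced problem, rates are known for discrete measures [12] and closed formulas for Gaussians [13]. We know of no expansion for general densities. Two difficulties arise. First, the Gaussian approximation of the heat kernel fails at the cut locus. Second, the marginals of the optimal plan move with $\varepsilon$. This motion contributes at order $\varepsilon^2$, and we have to compute its effect without a smooth transport map to linearize around.

**Contributions.**

- We prove two-sided bounds with optimal constants for arbitrary measures (Theorem 3.1). They give the exact order of convergence in [1, Theorem 3.1].
- For measures of finite entropy, we expand the same cost up to $o(\varepsilon)$, and likewise the entropic cost of the squared geodesic distance (Theorem 3.2). The main tool is a maximal inequality for the heat kernel that holds across the cut locus.
- We find the second-order term of the unbalanced cost for all bounded densities (Theorem 3.4). Its balanced counterpart is [5, Theorem 1.6].
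- We show that the unbalanced Sinkhorn divergence keeps a bias of the leading order, while extrapolation gives second-order accuracy (Corollary 3.5).

## 2 Background

Let $\mathcal M$ be a compact, connected Riemannian manifold without boundary, with dimension $n$, distance $d$ and volume $\sigma$. Let $\mathcal H_t$ be the kernel of $e^{t\Delta}$. Measures are finite and nonnegative, $m(\cdot)$ is the total mass, and $\gamma^1,\gamma^2$ are the marginals of a measure $\gamma$ on $\mathcal M^2$. We write
$$\mathrm{KL}(\alpha|\beta)=\int\log\tfrac{d\alpha}{d\beta}\,d\alpha-m(\alpha)+m(\beta),$$
with value $+\infty$ unless $\alpha\ll\beta$. For a density $\rho$ on $\mathcal M$ or $\mathcal M^2$, set $\mathrm{Ent}(\rho)=\int\rho\log\rho$. The Fisher information is $I(\rho)=4\int|\nabla\sqrt\rho|^2\in[0,\infty]$.

**Definition 2.1 (Entropic unbalanced OT).** For a continuous cost $C$, $\eta\ge0$ and $\tau\in(0,\infty]$,
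$$\mathrm{UOT}^\tau_{C,\eta}(P,Q)=\inf_\gamma\int C\,d\gamma+\eta\,\mathrm{KL}(\gamma|P\otimes Q)+\tau\,\mathrm{KL}(\gamma^1|P)+\tau\,\mathrm{KL}(\gamma^2|Q).$$

Throughout, $P$ and $Q$ are nonzero. When $\tau=\infty$, the marginals are constrained, we assume $m(P)=m(Q)$, and $1/\tau=0$. For a fixed $\theta>0$ we set
$$U_0=\mathrm{UOT}^\tau_{d^2,0}(P,Q),\qquad U_{\varepsilon,\theta}=\mathrm{UOT}^\tau_{\widehat C_\varepsilon,\theta\varepsilon}(P,Q),\qquad L_\varepsilon=\log(1/\varepsilon).$$
The theorem of [1] concerns $\theta=1/4$. The Sinkhorn kernel is $\mathcal H_{\varepsilon/4}^{1/\theta}$, so the iterations are heat convolutions when $\theta=1$.

**Potentials.** By duality [14, Section 4], $U_0$ is the supremum of $\tau\int(1-e^{-\phi/\tau})\,dP+\tau\int(1-e^{-\psi/\tau})\,dQ$ over continuous pairs with $\phi\oplus\psi\le d^2$. For $\tau=\infty$ the functional is $\int\phi\,dP+\int\psi\,dQ$. By the Arzelà–Ascoli theorem, the supremum is attained at a $d^2$-conjugate, hence Lipschitz, pair, which we fix. Every optimal plan $\gamma_*$ is concentrated on $\{\phi\oplus\psi=d^2\}$ and has marginals
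$$\mu=e^{-\phi/\tau}P,\qquad \nu=e^{-\psi/\tau}Q.$$
Let $m_*>0$ be their common mass. If $\tau<\infty$, then
$$U_0=\tau\,\big(m(P)+m(Q)-2m_*\big).\tag{1}$$

**The transport geodesic.** Let $\mathrm{Cut}\subset\mathcal M^2$ be the cut locus, a closed set. For $(x,y)\notin\mathrm{Cut}$, let $(X_s(x,y))_{0\le s\le1}$ be the minimizing geodesic from $x$ to $y$, and let $\Theta(x,y)$ be the Jacobian of $\exp_x$ at $\exp_x^{-1}y$. On $\mathbb S^2$, $\Theta=\sin d/d$.

If $P=p\sigma$ and $Q=q\sigma$, then $\gamma_*$ is unique, is induced by an a.e. invertible map, and does not charge $\mathrm{Cut}$. Moreover $(X_s)_\#\gamma_*$ has a density $\rho_s$ [15, 16].

## 3 Asymptotics of Heat Kernel Optimal Transport

### 3.1 Theoretical framework

**Arbitrary measures.** We begin with the setting of [1].

**Theorem 3.1.** *For all $P,Q$, all $\tau\in(0,\infty]$, $\theta>0$ and $\varepsilon\in(0,\frac12]$,*
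$$-\Big(n-\frac12\Big)m_*\,\varepsilon L_\varepsilon-C\varepsilon\ \le\ U_{\varepsilon,\theta}-U_0\ \le\ -(1-\theta)\frac n2\,m_*\,\varepsilon L_\varepsilon+C\varepsilon .$$
*Here $C$ depends only on $\mathcal M$, $\theta$ and an upper bound for $m(P)$, $m(Q)$ and $1/\tau$. The right-hand coefficient is attained on every $\mathcal M$, and the left-hand one on $\mathbb S^n$.*

The proof is in Appendix A.2. For $n=2$ and $\theta=1/4$, the error lies between $-\frac32m_*\varepsilon L_\varepsilon$ and $-\frac34m_*\varepsilon L_\varepsilon$, up to $O(\varepsilon)$. In particular, smoothness of the data does not improve the rate.

**Measures of finite entropy.** When $P=p\sigma$ and $Q=q\sigma$, define
$$a=\tfrac12(\log p+\phi/\tau),\qquad b=\tfrac12(\log q+\psi/\tau),$$
$$c_1=m(P)m(Q)-m_*-\int a\,d\mu-\int b\,d\nu,\qquad V=-\frac12\int\log\Theta\,d\gamma_*.$$

**Theorem 3.2.** *Let $\mathrm{Ent}(p)$ and $\mathrm{Ent}(q)$ be finite, $\tau\in(0,\infty]$ and $\theta>0$. Then $\log\Theta\in L^1(\gamma_*)$ and*
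$$U_{\varepsilon,\theta}=U_0+\frac{nm_*}2\,\varepsilon\big[\log(\pi\varepsilon)-\theta\log(\pi\theta\varepsilon)\big]+\varepsilon\big[\theta c_1-(1-\theta)V\big]+o(\varepsilon).$$
*For the squared distance itself,*
$$\mathrm{UOT}^\tau_{d^2,\varepsilon}(P,Q)=U_0-\frac{nm_*}2\,\varepsilon\log(\pi\varepsilon)+\varepsilon(c_1+V)+o(\varepsilon).$$

The proof is in Appendix A.3. The support of $\gamma_*$ may contain conjugate pairs, near which $\log\Theta$ is unbounded.

**Second order.** Set $\mathcal I=\int_0^1I(\rho_s)\,ds\in[0,\infty]$. We write $\iint$ for integration over $(0,1)\times\mathcal M$ against $ds\,d\sigma$, and $\mathbb L=L^2(\rho\,ds\,d\sigma)$, for functions or vector fields.

Each $X_s$ is injective $\gamma_*$-a.e. We use this to identify $L^2(\mu)$ and $L^2(\nu)$ with $L^2(\gamma_*)$, whose norm we write $\|\cdot\|$. Likewise, functions in $\mathbb L$ are identified with elements of $L^2(ds\otimes\gamma_*)$. An element $h\in L^2(\gamma_*)$ then becomes the function $h_s=h\circ X_s^{-1}$, which is constant along the transport geodesics.

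**Definition 3.3 (Relaxation term).** Suppose $\mathcal I<\infty$. A function $k\in\mathbb L$ has *gradient* $\nabla k=\xi\in\mathbb L$ if $\nabla(k\rho)=k\nabla\rho+\rho\xi$ in distributions, derivatives being in space. Set $\mathcal D(k)=\iint|\nabla k|^2\rho$, with value $+\infty$ if $k$ has no gradient. The *relaxation term* is
$$\mathcal R=\inf_{h\in L^2(\gamma_*)}\Big\{\frac14\mathcal D(h)+\frac1{2\tau}\|a+h\|^2+\frac1{2\tau}\|b-h\|^2\Big\}.$$

**Theorem 3.4.** *Let $p,q$ be bounded and $\tau<\infty$. If $\mathcal I<\infty$, then*
$$U_{\varepsilon,1}=U_0+c_1\varepsilon+c_2\varepsilon^2+o(\varepsilon^2),\qquad c_2=\frac{\mathcal I}{16}-\mathcal R .$$
*If $\mathcal I=\infty$, then $(U_{\varepsilon,1}-U_0-c_1\varepsilon)/\varepsilon^2\to+\infty$.*

The proof is in Appendix A.4. The densities may vanish. In the balanced case the coefficient is $\mathcal I/16$, under the same hypotheses [5]. The term $\mathcal R$ is the gain from moving the marginals by $O(\varepsilon)$. For example, if $P=Q$, then $h=0$ is optimal and $c_2=\frac1{16}I(p)-\frac1{4\tau}\int p\log^2p$.

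### 3.2 Debiasing

The Sinkhorn divergence [17] of the heat cost is
$$S_{\varepsilon,\theta}=U_{\varepsilon,\theta}(P,Q)-\tfrac12U_{\varepsilon,\theta}(P,P)-\tfrac12U_{\varepsilon,\theta}(Q,Q)+\tfrac{\theta\varepsilon}2\big(m(P)-m(Q)\big)^2.$$
In the balanced case with $\theta=1$, it cancels the first-order error [5, 6]. This fails for $\tau<\infty$.

**Corollary 3.5.** *Let $\tau<\infty$ and let $p,q$ have finite entropy. Then*
$$S_{\varepsilon,\theta}=U_0\Big(1+\frac{n(1-\theta)}{4\tau}\,\varepsilon L_\varepsilon\Big)+O(\varepsilon),$$
$$S_{\varepsilon,1}=U_0+\frac\varepsilon2\Big[\mathrm{KL}(\mu|P)+\mathrm{KL}(\nu|Q)+\int\log p\,d(P-\mu)+\int\log q\,d(Q-\nu)\Big]+o(\varepsilon).$$
*If moreover $p,q$ are bounded and $\mathcal I<\infty$, then $2U_{\varepsilon,1}-U_{2\varepsilon,1}=U_0-2c_2\varepsilon^2+o(\varepsilon^2)$.*

The first two formulas follow by applying Theorem 3.2 to the three pairs and using (1) and $\int\phi\,d\mu+\int\psi\,d\nu=\int d^2\,d\gamma_*$. For $(P,P)$ one takes $\phi=\psi=0$. The bracket is positive when, for instance, $Q=\sigma$ and $P=2\sigma$. The last formula follows from Theorem 3.4. It extends to UOT the Richardson extrapolation used in [6].

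## 4 Discussion and Future Work

We have found the rate in the convergence theorem of [1] for all measures, and the next term for measures of finite entropy. The second-order expansion is proved only for $\theta=1$. For other values of $\theta$ we expect derivatives of $\Theta$ to enter, and our maximal inequality does not control them. It would also be useful to bound the remainders explicitly, and to include the error from truncating the heat kernel to finitely many spherical harmonics.

## A Proofs

### A.1 Preliminaries

Constants $C,c>0$ may change from line to line. We often use the Fenchel–Young inequality
$$\mathrm{KL}(\alpha|\beta)\ge\int k\,d\alpha-\int(e^k-1)\,d\beta,\qquad k\in L^1(\alpha).\tag{2}$$

**Heat kernel bounds.** Define $R_\varepsilon$ by $\mathcal H_{\varepsilon/4}=(\pi\varepsilon)^{-n/2}e^{-d^2/\varepsilon+R_\varepsilon}$. By [18, Theorems 5.1.1 and 5.3.4], $R_\varepsilon\to-\frac12\log\Theta$ locally uniformly off $\mathrm{Cut}$, and for $\varepsilon\le1$,
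$$-C\le R_\varepsilon\le\tfrac{n-1}2L_\varepsilon+C\quad\text{on }\mathcal M^2.\tag{3}$$

**The duality gap.** Put
$$E=d^2-\phi\oplus\psi\ge0,\qquad J(\gamma)=\mathrm{KL}(\gamma|P\otimes Q),\qquad \mathrm{Pen}(\gamma)=\tau\,\mathrm{KL}(\gamma^1|\mu)+\tau\,\mathrm{KL}(\gamma^2|\nu).$$
Let $F_\varepsilon$ be the functional whose infimum is $U_{\varepsilon,\theta}$. Changing the reference measures in the marginal penalties from $P,Q$ to $\mu,\nu$ gives
$$F_\varepsilon(\gamma)-U_0=\int E\,d\gamma+\mathrm{Pen}(\gamma)+\tfrac n2m(\gamma)\,\varepsilon\log(\pi\varepsilon)-\varepsilon\int R_\varepsilon\,d\gamma+\theta\varepsilon J(\gamma).\tag{4}$$

**The geodesic flow.** The Hopf–Lax function $\Phi_s(z)=\min_x[d(x,z)^2/s-\phi(x)]$ is Lipschitz on $[0,1]\times\mathcal M$, with $\Phi_0=-\phi$ and $\Phi_1=\psi$. With $v=\frac12\nabla\Phi$, it satisfies $\partial_s\Phi=-|v|^2$ a.e.

Suppose that $P$ and $Q$ have densities. Then $\dot X_s=v_s(X_s)$ a.e. Hence, for every Lipschitz function $\zeta$ on $[0,1]\times\mathcal M$,
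$$\tfrac d{ds}\zeta_s(X_s)=(\partial_s\zeta+v\cdot\nabla\zeta)(s,X_s)\qquad ds\otimes\gamma_*\text{-a.e.}\tag{5}$$
Mather's shortening lemma [16, Theorem 8.5] states that $X_s^{-1}$ is Lipschitz on the image of $\operatorname{spt}\gamma_*\setminus\mathrm{Cut}$, with constant $C/\min(s,1-s)$. Finally, $\sup_s\mathrm{Ent}(\rho_s)<\infty$ if $p,q$ have finite entropy, and $\rho$ is bounded if $p,q$ are bounded [16, Chapters 17 and 19].

**The dynamic formulation.** For $\alpha,\beta$ of equal mass, let $\mathrm{Sch}_\varepsilon(\alpha,\beta)$ be the minimum of $\int\widehat C_\varepsilon\,d\gamma+\varepsilon\,\mathrm{Ent}(\gamma)$ over their couplings. It is weakly lower semicontinuous. If $\alpha,\beta$ have bounded densities, then by [19] (see also [5, (1.4)]),
$$\mathrm{Sch}_\varepsilon(\alpha,\beta)=\frac\varepsilon2\big(\mathrm{Ent}(\alpha)+\mathrm{Ent}(\beta)\big)+\min\Big\{\iint|\tilde v|^2\tilde\rho+\frac{\varepsilon^2}{16}\int_0^1I(\tilde\rho_s)\,ds\Big\}.\tag{6}$$
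The minimum is over weakly continuous curves of uniformly bounded densities from $\alpha$ to $\beta$ that solve $\partial_s\tilde\rho+\operatorname{div}(\tilde\rho\tilde v)=0$.

### A.2 Proof of Theorem 3.1

Define
$$B(x,y,z)=2d(x,z)^2+2d(z,y)^2-d(x,y)^2,\qquad T(x,y,z)=E(x,y)+B(x,y,z).$$
Then $B\ge0$, with equality exactly when $z$ is a midpoint of $x$ and $y$. Since $T$ is the sum of a function of $(x,z)$ and a function of $(y,z)$,
$$T(x,y,z)+T(x',y',z)=T(x,y',z)+T(x',y,z).\tag{7}$$
The second part of the next lemma is a version of Mather's lemma for pairs that need not be optimal.

**Lemma A.1 (Midpoints).**

1. *If $z$ is a midpoint of $x$ and $y$, then $B(x,y,z')\le C\,d(z,z')^2$ for all $z'$.*
2. *For all $x,y,x',y',z$, one has $d(x,x')^2\le C\,[T(x,y,z)+T(x',y',z)]$.*

*Proof.* For each $x$, let $\xi_x$ be a shortest vector with $\exp_z\xi_x=x$. The functions $d(x,\cdot)^2$ are uniformly semiconcave, with supergradient $-2\xi_x$ at $z$ [15]. So there is $\Lambda=\Lambda(\mathcal M)$ such that, for all $\xi\in T_z\mathcal M$,
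$$0\le B(x,y,\exp_z\xi)\le B(x,y,z)-4\langle\xi_x+\xi_y,\xi\rangle+4\Lambda|\xi|^2.$$
Minimizing in $\xi$ gives $|\xi_x+\xi_y|^2\le\Lambda B(x,y,z)$. At a midpoint the linear term therefore vanishes, which proves the first claim.

In general we obtain $d(x,\exp_z(-\xi_y))^2\le CB(x,y,z)$, and the same with $x'$ in place of $x$. Thus $d(x,x')^2\le C[B(x,y,z)+B(x',y,z)]$, and (7) gives the second claim. ∎

*Proof of Theorem 3.1.*

*Step 1: Upper bound.* We use a block approximation as in [7, 8], with blocks indexed by midpoints. Partition $\mathcal M$ into $N\le C\varepsilon^{-n/2}$ Borel cells of diameter at most $\sqrt\varepsilon$. Choose a Borel midpoint map, and split $\gamma_*=\sum_i\gamma_i$ according to the cell containing the midpoint, discarding null pieces. Then
$$\gamma=\sum_i\frac{\gamma_i^1\otimes\gamma_i^2}{m(\gamma_i)}$$
couples $\mu$ and $\nu$. If $E(x,y)=E(x',y')=0$ and the midpoints $z,z'$ of these pairs share a cell, then (7) and Lemma A.1 give
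$$E(x,y')\le T(x,y,z)+T(x',y',z)=B(x',y',z)\le C\varepsilon.$$
Hence $\int E\,d\gamma\le C\varepsilon m_*$.

Under $\gamma/m_*$, the two coordinates are independent given the label $i$. Their mutual information is therefore at most $\log N$, and
$$J(\gamma)\le m_*\log\frac N{m_*}-\frac1\tau\int d^2\,d\gamma_*-m_*+m(P)m(Q)\le\frac n2m_*L_\varepsilon+C.$$
Here we used $2m_*\le m(P)+m(Q)$, which follows from (1). The upper bound now follows from (3) and (4).

*Step 2: Lower bound.* By (3), $\widehat C_\varepsilon\ge d^2-k_\varepsilon$ with $k_\varepsilon=(n-\frac12)\varepsilon L_\varepsilon+C\varepsilon$. For $\tau<\infty$, (2) gives
$$\tfrac12\mathrm{Pen}(\gamma)-k_\varepsilon m(\gamma)\ge-\tau m_*(e^{k_\varepsilon/\tau}-1)\ge-m_*k_\varepsilon-Ck_\varepsilon^2.$$
The inequality between the outer terms is trivial for $\tau=\infty$. Since $J\ge0$, every $\gamma$ satisfies
$$F_\varepsilon(\gamma)-U_0\ge\int E\,d\gamma+\tfrac12\mathrm{Pen}(\gamma)-(n-\tfrac12)m_*\varepsilon L_\varepsilon-C\varepsilon.\tag{8}$$

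*Step 3: Sharpness.* The right-hand coefficient is attained by Theorem 3.2. For the other, the semigroup property reads
$$e^{R_\varepsilon(x,y)}=2^n(\pi\varepsilon)^{-n/2}\int e^{-B(x,y,z)/\varepsilon+R_{\varepsilon/2}(x,z)+R_{\varepsilon/2}(z,y)}\,d\sigma(z).\tag{9}$$
For antipodal $x,y\in\mathbb S^n$ we have $B=4(d(x,z)-\pi/2)^2$. So (3) and (9) give $R_\varepsilon(x,y)\ge\frac{n-1}2L_\varepsilon-C$. It remains to take $P=\delta_x$, $Q=\delta_y$ and $\gamma=\gamma_*$ in (4). ∎

### A.3 Proof of Theorem 3.2

We need four lemmas. The first controls the cut locus. It combines Lemma A.1 with the splitting (9), which is Molchanov's method [20].

**Lemma A.2 (Maximal inequality).** *For $\lambda\in(0,\frac12]$ and $\varepsilon\le1$,*
$$\int\max_y\,e^{R_\varepsilon(x,y)-\lambda E(x,y)/\varepsilon}\,d\sigma(x)\le C\lambda^{-n/2}.$$

*Proof.* If $B(x,y,z)=0$, then neither $(x,z)$ nor $(z,y)$ lies in $\mathrm{Cut}$. By compactness, the same holds on $\{B\le B_0\}$ for some $B_0>0$. On this compact set the two terms $R_{\varepsilon/2}$ in (9) are uniformly bounded. Off it, (3) bounds their sum by $C+B/(2\varepsilon)$. Writing $T_*(x,z)=\min_yT(x,y,z)$, we get
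$$\max_y\,e^{R_\varepsilon(x,y)-\lambda E(x,y)/\varepsilon}\le C\varepsilon^{-n/2}\int e^{-\lambda T_*(x,z)/\varepsilon}\,d\sigma(z).$$
Let $x_z$ minimize $T_*(\cdot,z)$. Lemma A.1 gives $T_*(x,z)\ge c\,d(x,x_z)^2$. Hence $\int e^{-\lambda T_*(x,z)/\varepsilon}d\sigma(x)\le C(\varepsilon/\lambda)^{n/2}$ for every $z$, and Fubini's theorem concludes. ∎

The second lemma is the weighted energy estimate of Davies and Gaffney [21, Chapter 12], with the Hopf–Lax weight. Set
$$K_\varepsilon=e^{(\phi\oplus\psi)/\varepsilon}\,\mathcal H_{\varepsilon/4},\qquad\langle A_sf,\zeta\rangle=\frac12\int v_s\cdot(f\nabla\zeta-\zeta\nabla f)\,d\sigma.$$
The operators $A_s:H^1\to H^{-1}$ are uniformly bounded and skew-symmetric. Let $\mathbb W=L^2(0,1;H^1)\cap H^1(0,1;H^{-1})$. This space embeds in $C([0,1];L^2)$, and the product rule for the $L^2(\sigma)$ pairing holds in it.

**Lemma A.3 (Tilted heat flow).** *For $f_0\in L^2(\sigma)$, the function $f_s=e^{\Phi_s/\varepsilon}e^{\varepsilon s\Delta/4}(e^{\phi/\varepsilon}f_0)$ belongs to $\mathbb W$ and satisfies*
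$$\partial_sf=A_sf+\tfrac\varepsilon4\Delta f,\qquad f_1(y)=\int K_\varepsilon(x,y)f_0(x)\,d\sigma(x).$$
*In particular, $K_\varepsilon$ is a contraction of $L^2(\sigma)$.*

*Proof.* Multiplication by a Lipschitz function preserves $\mathbb W$. For $\zeta\in H^1$,
$$\langle\partial_sf,\zeta\rangle=-\frac1\varepsilon\int|v|^2f\zeta-\frac\varepsilon4\int\Big(\nabla f-\frac2\varepsilon fv\Big)\cdot\Big(\nabla\zeta+\frac2\varepsilon\zeta v\Big).$$
The terms in $|v|^2$ cancel, which gives the equation. Taking $\zeta=f$ gives the contraction. ∎

The third lemma is the classical first-order upper bound for the Schrödinger problem [3, 4]. We prove it under finite entropy alone, by the heat flow construction of [4] in the form used in [22], which goes back to Baradat.

**Lemma A.4.** *If $p,q$ have finite entropy, then*
$$\mathrm{Sch}_\varepsilon(\mu,\nu)\le\int d^2\,d\gamma_*+\frac\varepsilon2\big(\mathrm{Ent}(\mu)+\mathrm{Ent}(\nu)\big)+o(\varepsilon).$$

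*Proof.* Fix $\ell\in(0,\frac12)$. For $0<\delta<\varepsilon\ell$, set
$$t(s)=\delta+\tfrac\varepsilon4\min(s,\ell,1-s),\qquad\tilde\rho_s=e^{t(s)\Delta}\rho_s,\qquad\bar v_s=e^{t(s)\vec\Delta}(\rho_sv_s)/\tilde\rho_s,$$
where $e^{t\vec\Delta}$ is the Hodge heat semigroup on vector fields. It commutes with the divergence and satisfies $|e^{t\vec\Delta}\xi|\le e^{Ct}e^{t\Delta}|\xi|$. Thus $\tilde\rho$ has velocity $\tilde v=\bar v-t'\nabla\log\tilde\rho$, and by Cauchy–Schwarz,
$$\int|\tilde v_s|^2\tilde\rho_s+t'^2I(\tilde\rho_s)+2t'\frac d{ds}\mathrm{Ent}(\tilde\rho_s)=\int|\bar v_s|^2\tilde\rho_s\le\int d^2\,d\gamma_*+C\varepsilon\ell.$$
Integrating in $s$ and using (6), we obtain
$$\frac{\mathrm{Sch}_\varepsilon(\tilde\rho_0,\tilde\rho_1)-\int d^2d\gamma_*}\varepsilon\le C\ell+\mathrm{Ent}(\tilde\rho_0)+\mathrm{Ent}(\tilde\rho_1)-\frac{\mathrm{Ent}(\tilde\rho_\ell)+\mathrm{Ent}(\tilde\rho_{1-\ell})}2+\frac\varepsilon{16}\int_\ell^{1-\ell}I(\tilde\rho_s)\,ds.$$

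Along the heat flow, $\frac d{dt}\mathrm{Ent}=-I$ and $e^{-Ct}I$ is nonincreasing. So for $t\le1$,
$$t\,I(e^{t\Delta}\rho_s)\le C\big[\mathrm{Ent}(\rho_s)-\mathrm{Ent}(e^{t\Delta}\rho_s)\big].$$
The bracket is bounded uniformly in $s$ and decreases to $0$ as $t\downarrow0$. Hence, as $\varepsilon\to0$ and uniformly in $\delta$, the Fisher term above tends to $0$ and $\mathrm{Ent}(\tilde\rho_s)\to\mathrm{Ent}(\rho_s)$ for each $s$. Now let $\delta\to0$, then $\varepsilon\to0$, then $\ell\to0$, using the lower semicontinuity of $\mathrm{Sch}_\varepsilon$ and $\mathrm{Ent}$. ∎

Call a family $(\gamma_\varepsilon)$ *concentrating* if $J(\gamma_\varepsilon)<\infty$ and $\int E\,d\gamma_\varepsilon+\mathrm{Pen}(\gamma_\varepsilon)=O(\varepsilon L_\varepsilon)$. By Pinsker's inequality, its marginals are within $O(\sqrt{\varepsilon L_\varepsilon})$ of $\mu$ and $\nu$ in total variation. When integrating a function of one variable of size $O(L_\varepsilon)$, we may therefore replace them by $\mu$ and $\nu$ with error $o(1)$. Also $\gamma_\varepsilon\rightharpoonup\gamma_*$, by uniqueness of the optimal plan. For $t>0$, set
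$$e_\varepsilon=\frac1\varepsilon\int E\,d\gamma_\varepsilon,\qquad G^t_\varepsilon=\frac{e_\varepsilon}t-\int R_{t\varepsilon}\,d\gamma_\varepsilon+J(\gamma_\varepsilon)+\frac{nm_*}2\log(\pi t\varepsilon).$$

**Lemma A.5.** *Let $p,q$ have finite entropy. Then $\log\Theta\in L^1(\gamma_*)$. For every concentrating family and every fixed $t>0$:*

1. $\int R_{t\varepsilon}\,d\gamma_\varepsilon=V+o(1+e_\varepsilon)$;
2. $\liminf G^t_\varepsilon\ge c_1$;
3. $G^t_\varepsilon\ge e_\varepsilon/(3t)-C$ *for small $\varepsilon$.*

*Proof.* (1) Fix $\lambda\in(0,\frac12]$ and put $N_\varepsilon(x)=\max_y\big(R_{t\varepsilon}-\lambda E/(t\varepsilon)\big)_+$. By (3), $N_\varepsilon=O(L_\varepsilon)$. For $k>0$, the inequality $r_+\le e^r$ gives
$$(N_\varepsilon-k)_+\,\rho_0\le\rho_0(\log\rho_0-k/2)_++e^{N_\varepsilon-k/2}.$$
By Lemma A.2, $\int(N_\varepsilon-k)_+\,d\mu\le\omega_\lambda(k)$ for all small $\varepsilon$, where $\omega_\lambda(k)\to0$ as $k\to\infty$. Since $-C\le R_{t\varepsilon}\le N_\varepsilon$ on $\{E=0\}$, Fatou's lemma shows that $\log\Theta\in L^1(\gamma_*)$.

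Let $\chi:\mathcal M^2\to[0,1]$ be continuous with support disjoint from $\mathrm{Cut}$. Then $\int\chi R_{t\varepsilon}\,d\gamma_\varepsilon\to-\frac12\int\chi\log\Theta\,d\gamma_*$. From $|R_{t\varepsilon}|\le C+N_\varepsilon+\lambda E/(t\varepsilon)$ we get
$$\int(1-\chi)|R_{t\varepsilon}|\,d\gamma_\varepsilon\le(C+k)\int(1-\chi)\,d\gamma_*+\omega_\lambda(k)+\frac\lambda te_\varepsilon+o(1).$$
Let $\varepsilon\to0$, then let $\chi$ increase to $1$ off $\mathrm{Cut}$, then let $k\to\infty$. This gives $|\int R_{t\varepsilon}\,d\gamma_\varepsilon-V|\le\lambda e_\varepsilon/t+o(1)$, and $\lambda$ is arbitrary.

(2) Let $a_\varepsilon,b_\varepsilon$ be $a,b$ truncated at $\pm nL_\varepsilon$. Since $pe^{-a}=\sqrt{\rho_0}$ on $\{p>0\}$, we have $pe^{-a_\varepsilon}\le\sqrt{\rho_0}+\varepsilon^np$. Likewise $qe^{-b_\varepsilon}\le\sqrt{\rho_1}+\varepsilon^nq$.

Take $k=\log K_{t\varepsilon}-a_\varepsilon\oplus b_\varepsilon$. By (3), $K_{t\varepsilon}\le C\varepsilon^{1/2-n}$. Together with Lemma A.3 this gives $\int e^k\,d(P\otimes Q)\le m_*+O(\sqrt\varepsilon)$. Moreover
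$$\log K_{t\varepsilon}=-E/(t\varepsilon)+R_{t\varepsilon}-\tfrac n2\log(\pi t\varepsilon).$$
So the Fenchel–Young inequality (2) yields
$$G^t_\varepsilon\ge m(P)m(Q)-m_*-\int a_\varepsilon\,d\mu-\int b_\varepsilon\,d\nu-o(1).$$
The right side tends to $c_1$, because $a\in L^1(\mu)$ and $b\in L^1(\nu)$.

(3) By the first claim, $G^t_\varepsilon=G^{2t}_\varepsilon+e_\varepsilon/(2t)-\frac{nm_*}2\log2+o(1+e_\varepsilon)$. Apply the second claim to $G^{2t}_\varepsilon$. ∎

*Proof of Theorem 3.2.* For a concentrating family, (4) and Lemma A.5 give
$$\frac{F_\varepsilon(\gamma_\varepsilon)-U_0}\varepsilon-\frac{nm_*}2\big[\log(\pi\varepsilon)-\theta\log(\pi\theta\varepsilon)\big]=\frac{\mathrm{Pen}(\gamma_\varepsilon)}\varepsilon+\theta G^\theta_\varepsilon-(1-\theta)V+o(1+e_\varepsilon).\tag{10}$$

*Step 1: Upper bound.* Let $\gamma_\varepsilon$ attain $\mathrm{Sch}_{\theta\varepsilon}(\mu,\nu)$. Then $\mathrm{Pen}(\gamma_\varepsilon)=0$ and
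$$G^\theta_\varepsilon=\frac{\mathrm{Sch}_{\theta\varepsilon}(\mu,\nu)-\int d^2d\gamma_*}{\theta\varepsilon}-\int\log p\,d\mu-\int\log q\,d\nu-m_*+m(P)m(Q).$$
As $a=\log p-\frac12\log\rho_0$ and $b=\log q-\frac12\log\rho_1$, Lemma A.4 gives $\limsup G^\theta_\varepsilon\le c_1$. By (3) and $J\ge0$, it follows that $e_\varepsilon=O(L_\varepsilon)$, so the family is concentrating. The third claim of Lemma A.5 improves this to $e_\varepsilon=O(1)$, and (10) gives the upper bound.

*Step 2: Lower bound.* Let $F_\varepsilon(\gamma_\varepsilon)\le U_{\varepsilon,\theta}+\varepsilon^2$. By Step 1 and (8), this family is concentrating and the left side of (10) is bounded above. The third claim of Lemma A.5 gives $e_\varepsilon=O(1)$. The second claim and (10) then give the lower bound.

*Step 3: The squared distance.* Let $F'_\varepsilon=U_0+\int E\,d\gamma+\mathrm{Pen}+\varepsilon J$ be the functional of $\mathrm{UOT}^\tau_{d^2,\varepsilon}$. For concentrating families,
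$$\frac{F'_\varepsilon(\gamma_\varepsilon)-U_0}\varepsilon+\frac{nm_*}2\log(\pi\varepsilon)=\frac{\mathrm{Pen}(\gamma_\varepsilon)}\varepsilon+G^1_\varepsilon+V+o(1+e_\varepsilon).$$
The family of Step 1 with $\theta=1$ gives the upper bound. Near-minimizers are then concentrating because $J\ge0$, and the argument of Step 2 applies. ∎

### A.4 Proof of Theorem 3.4

Here $\theta=1$, $\tau<\infty$ and $p,q$ are bounded. Thus $a\in L^2(\mu)$ and $b\in L^2(\nu)$ are bounded above. For any $k\in L^2(\mu)$ that is bounded above, (2) and dominated convergence give, uniformly in $\alpha$,
$$\tau\,\mathrm{KL}(\alpha|\mu)-\varepsilon\int k\,d(\alpha-\mu)\ge-\tau\int\Big(e^{\varepsilon k/\tau}-1-\frac{\varepsilon k}\tau\Big)d\mu=-\frac{\varepsilon^2}{2\tau}\|k\|^2+o(\varepsilon^2).\tag{11}$$
The same holds for $\nu$.

By truncation and dominated convergence, the infimum of $F_\varepsilon$ may be restricted to plans with bounded density with respect to $P\otimes Q$. Minimizing first over plans with given marginals, we find
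$$U_{\varepsilon,1}-U_0-c_1\varepsilon=\inf_{\alpha,\beta}\Big\{\mathcal A_\varepsilon(\alpha,\beta)+\Big(\tau+\frac\varepsilon2\Big)\big(\mathrm{KL}(\alpha|\mu)+\mathrm{KL}(\beta|\nu)\big)-\varepsilon\int a\,d(\alpha-\mu)-\varepsilon\int b\,d(\beta-\nu)\Big\}.\tag{12}$$
Here $\alpha,\beta$ have equal mass and bounded densities with respect to $\mu,\nu$. The term $\mathcal A_\varepsilon(\alpha,\beta)$ is the minimum in (6) minus $\int\phi\,d\alpha+\int\psi\,d\beta$. To obtain (12) we used (6) and the identity
$$\tfrac12\mathrm{Ent}(\alpha)-\int\log p\,d\alpha-\tfrac12m(\alpha)=\tfrac12\mathrm{KL}(\alpha|\mu)-\tfrac12m_*-\int a\,d\alpha,$$
with its analogue for $\beta$.

In the next two lemmas we assume $\mathcal I<\infty$. Then $\sqrt\rho$ and $\rho$ belong to $L^2(0,1;H^1)$. The gradient of Definition 3.3 is a closed operator on $\mathbb L$, whose domain contains the Lipschitz functions. Let $\nabla^*$ be its adjoint, and let $\mathcal W$ be the space of $w\in\mathrm{Dom}\,\nabla^*$ with $\nabla^*w$ bounded.

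**Lemma A.6 (Weighted calculus).** *Let $k\in\mathrm{Dom}\,\nabla$, and let $\varphi\in C^1(\mathbb R)$ have bounded derivative.*

1. $\varphi(k)\in\mathrm{Dom}\,\nabla$ *and* $\nabla\varphi(k)=\varphi'(k)\nabla k$.
2. *If $k$ is bounded, then $\sqrt\rho\,\varphi(k)\in L^2(0,1;H^1)$, with gradient $\varphi(k)\nabla\sqrt\rho+\sqrt\rho\,\varphi'(k)\nabla k$.*
3. *$\mathcal W$ is dense in $\mathrm{Dom}\,\nabla^*$ for the graph norm.*

*Proof.* The function $k_\delta=k\rho/(\rho+\delta)$ is in $L^1(0,1;W^{1,1})$, with
$$\nabla k_\delta=\frac{\rho\,\nabla k}{\rho+\delta}+\frac{\delta k\,\nabla\rho}{(\rho+\delta)^2}.$$
By dominated convergence, $\rho\nabla k_\delta\to\rho\nabla k$ in $L^1$. If $k$ is bounded, also $\sqrt\rho\,\nabla k_\delta\to\sqrt\rho\,\nabla k$ in $L^2$. The first two claims follow by passing to the limit in the usual product and chain rules for $\rho\varphi(k_\delta)$ and $\sqrt\rho\,\varphi(k_\delta)$.

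By the first claim, $\mathcal D$ is a Dirichlet form. So $k=(1+\nabla^*\nabla)^{-1}f$ is bounded whenever $f$ is, and then $\nabla k\in\mathcal W$. If $w$ is orthogonal to $\mathcal W$ in the graph inner product, then
$$0=\langle w,\nabla k\rangle_{\mathbb L}+\langle\nabla^*w,\nabla^*\nabla k\rangle_{\mathbb L}=\langle\nabla^*w,f\rangle_{\mathbb L}$$
for all bounded $f$. Hence $\nabla^*w=0$, so $w\in\mathcal W$ and $w=0$. ∎

Given $u_0\in C^\infty(\mathcal M)$ and $w\in\mathcal W$, put $g=\nabla^*w$ and integrate along the geodesics:
$$u_s=u_0+\int_0^sg_r\,dr\in L^\infty(\gamma_*).\tag{13}$$
We would like to use $\rho(1+\varepsilon u)$ as a competitor in (6), but its Fisher information may be infinite. We repair this by vanishing viscosity. As in [23], strong convergence comes from uniqueness for the transport equation and an energy identity.

**Lemma A.7 (Regularized perturbations).** *For $\kappa\in(0,1)$ there are a bounded $u^\kappa\in\mathrm{Dom}\,\nabla$, a bounded function $\bar u^\kappa$ on $\mathcal M$ and a vector field $w^\kappa\in\mathbb L$ such that, for all Lipschitz $\zeta$,*
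$$\int\zeta_1\bar u^\kappa\,d\nu-\int\zeta_0u_0\,d\mu=\iint\big[u^\kappa(\partial_s\zeta+v\cdot\nabla\zeta)+w^\kappa\cdot\nabla\zeta\big]\rho.\tag{14}$$
*As $\kappa\to0$, $w^\kappa\to w$ in $\mathbb L$ and $\bar u^\kappa\to u_1$ in $L^2(\nu)$.*

*Proof.* Let $\rho^\delta=e^{\delta\Delta}\rho>0$ and $j^\delta=e^{\delta\vec\Delta}(\rho v)$. They are smooth on $[0,1]\times\mathcal M$, since the geodesics are smooth in $s$, and $\partial_s\rho^\delta+\operatorname{div}j^\delta=0$. Extend $g$ by $0$ on $\{\rho=0\}$, and choose smooth $g^\delta\to g$ a.e. with $|g^\delta|\le\|g\|_\infty$. Solve the smooth parabolic problem
$$\rho^\delta\partial_sy+j^\delta\cdot\nabla y=\kappa\operatorname{div}(\rho^\delta\nabla y)+\rho^\delta g^\delta,\qquad y_0=u_0.$$
The maximum principle gives $|y|\le\|u_0\|_\infty+\|g\|_\infty$. Multiplying by $y$ and integrating gives
$$\int y_1^2\rho_1^\delta+2\kappa\iint|\nabla y|^2\rho^\delta=\int u_0^2\rho_0^\delta+2\iint yg^\delta\rho^\delta.$$

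Along a sequence $\delta\to0$, we have $y\rightharpoonup u^\kappa$ and $y_1\rightharpoonup\bar u^\kappa$ weakly-\* in $L^\infty$, and $\sqrt{\rho^\delta}\,\nabla y\rightharpoonup\xi$ in $L^2$. Moreover $\rho^\delta\to\rho$ in $L^2(0,1;H^1)$, and $j^\delta$, $\rho^\delta_0$, $\rho^\delta_1$ converge strongly in $L^2$. Hence $\nabla(u^\kappa\rho)=u^\kappa\nabla\rho+\sqrt\rho\,\xi$, so $u^\kappa\in\mathrm{Dom}\,\nabla$. The equation passes to the limit and gives (14) with $w^\kappa=w-\kappa\nabla u^\kappa$. The energy identity gives
$$\|\bar u^\kappa\|^2+2\kappa\,\mathcal D(u^\kappa)\le\|u_0\|^2+2\langle u^\kappa,g\rangle_{\mathbb L}.\tag{15}$$
In particular $\kappa\mathcal D(u^\kappa)\le C$, so $w^\kappa\to w$.

Let $(u',\bar u)$ be a weak-\* limit point of $(u^\kappa,\bar u^\kappa)$ as $\kappa\to0$. By (5) and (14),
$$\int\zeta_1\bar u\,d\nu-\int\zeta_0u_0\,d\mu=\int_0^1\!\!\int\Big[u'\,\frac d{ds}\zeta_s(X_s)+g\,\zeta_s(X_s)\Big]d\gamma_*\,ds.$$
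Take $\vartheta\in C_c^1(0,1)$ and $\chi\in C^1(\mathcal M^2)$. By Mather's lemma and Lipschitz extension, there is a Lipschitz $\zeta$ with $\zeta_s(X_s)=\vartheta(s)\chi$ for all $s$, $\gamma_*$-a.e. These test functions show that $\partial_su'=g$ in $L^2(ds\otimes\gamma_*)$. Integrating by parts for general $\zeta$ then gives $u'_0=u_0$ and $u'_1=\bar u$. Thus $u'=u$ and $\bar u^\kappa\rightharpoonup u_1$. By (13) and (15),
$$\limsup\|\bar u^\kappa\|^2\le\|u_0\|^2+2\langle u,g\rangle_{\mathbb L}=\|u_1\|^2,$$
so the convergence is strong. ∎

*Proof of Theorem 3.4.* Write $Y_\varepsilon=(U_{\varepsilon,1}-U_0-c_1\varepsilon)/\varepsilon^2$.

**Case 1: $\mathcal I<\infty$.**

*Step 1: Upper bound.* Fix $(u_0,u_1,w)$ as in (13), and fix $\kappa$. For small $\varepsilon$, (5) and (14) show that $\tilde\rho=\rho(1+\varepsilon u^\kappa)$ is admissible in (6). Its endpoints and velocity are
$$\alpha=(1+\varepsilon u_0)\mu,\qquad\beta=(1+\varepsilon\bar u^\kappa)\nu,\qquad\tilde v=v+\frac{\varepsilon w^\kappa}{1+\varepsilon u^\kappa}.$$
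Testing its continuity equation with $\Phi$ gives
$$\iint|\tilde v|^2\tilde\rho-\int\phi\,d\alpha-\int\psi\,d\beta=\iint|\tilde v-v|^2\tilde\rho=\varepsilon^2\|w^\kappa\|_{\mathbb L}^2+o(\varepsilon^2).$$
By Lemma A.6, $\int_0^1I(\tilde\rho_s)\,ds\to\mathcal I$ as $\varepsilon\to0$. Insert this competitor in (12), let $\varepsilon\to0$, and then let $\kappa\to0$. We obtain $\limsup Y_\varepsilon\le\mathcal I/16+\mathcal Q(u_0,u_1,w)$, where
$$\mathcal Q(u_0,u_1,w)=\|w\|_{\mathbb L}^2+\frac\tau2\big(\|u_0\|^2+\|u_1\|^2\big)-\langle a,u_0\rangle-\langle b,u_1\rangle.$$

The triples (13) form a linear space. Let $(\hat u_0,\hat u_1,\hat w)$ minimize $\mathcal Q$ on its closure in $L^2(\gamma_*)^2\times\mathbb L$. For every triple in this closure,
$$2\langle\hat w,w\rangle_{\mathbb L}+\langle\tau\hat u_0-a,u_0\rangle+\langle\tau\hat u_1-b,u_1\rangle=0.\tag{16}$$
Taking $w=0$, so that $u_1=u_0$, shows that $h:=\tau\hat u_0-a$ equals $b-\tau\hat u_1$. Taking $u_0=0$ shows that $2\langle\hat w,w\rangle_{\mathbb L}=\langle h,\nabla^*w\rangle_{\mathbb L}$ for all $w\in\mathcal W$. By Lemma A.6 this extends to $\mathrm{Dom}\,\nabla^*$. Since $\nabla$ is closed, $h\in\mathrm{Dom}\,\nabla$ and $\nabla h=2\hat w$. Applying (16) to the minimizer itself, we find
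$$\inf\mathcal Q=-\|\hat w\|^2_{\mathbb L}-\frac\tau2\big(\|\hat u_0\|^2+\|\hat u_1\|^2\big)=-\frac14\mathcal D(h)-\frac{\|a+h\|^2+\|b-h\|^2}{2\tau}\le-\mathcal R.$$
Hence $\limsup Y_\varepsilon\le c_2$.

*Step 2: Lower bound.* Let $h\in L^\infty(\gamma_*)$ with $\mathcal D(h)<\infty$, and set $r^\pm=\sqrt\rho\,e^{\pm h}$. By Lemma A.6, these bounded functions lie in $L^2(0,1;H^1)$, and
$$\iint\nabla r^-\cdot\nabla r^+=\tfrac14\mathcal I-\mathcal D(h).$$

Let $r$ be either of them. Since $h$ is constant along the geodesics, (5) gives $\partial_s(r^2)+\operatorname{div}(r^2v)=0$, so $r^2\in\mathbb W$. For smooth $\zeta$ on $\mathcal M$, the chain rule in $\mathbb W$ gives
$$\frac d{ds}\int\zeta\sqrt{r^2+\delta}=\frac12\int v\cdot\Big[\frac{r^2\,\nabla\zeta}{(r^2+\delta)^{1/2}}-\frac{r^3\,\zeta\,\nabla r}{(r^2+\delta)^{3/2}}\Big].$$
Letting $\delta\to0$, we obtain $r\in\mathbb W$ and $\partial_sr=A_sr$.

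Let $f$ be the tilted heat flow of Lemma A.3 with $f_0=r_0^-$. By skew-symmetry,
$$\frac d{ds}\int(f-r^-)^2=-\frac\varepsilon2\int\nabla f\cdot\nabla(f-r^-)\le\frac\varepsilon4\int\big(|\nabla r^-|^2-|\nabla f|^2\big).$$
Thus $f\to r^-$ in $L^2$ as $\varepsilon\to0$, and $\nabla f$ is bounded in $L^2$. Therefore $\nabla f\rightharpoonup\nabla r^-$. Skew-symmetry also gives $\frac d{ds}\int fr^+=-\frac\varepsilon4\int\nabla f\cdot\nabla r^+$. Consequently,
$$m_\varepsilon:=\int f_1r_1^+\,d\sigma=m_*-\varepsilon\Big(\frac{\mathcal I}{16}-\frac14\mathcal D(h)\Big)+o(\varepsilon).\tag{17}$$

Now let $\gamma$ have bounded density with respect to $P\otimes Q$. Apply (2) to $J(\gamma)$ with
$$k=\log K_\varepsilon-(a+h_0)\oplus(b-h_1).$$
Since $pe^{-a-h_0}=r_0^-$ and $qe^{-b+h_1}=r_1^+$, we have $\int e^k\,d(P\otimes Q)=m_\varepsilon$. With (4), this gives
$$F_\varepsilon(\gamma)-U_0\ge\mathrm{Pen}(\gamma)-\varepsilon\int(a+h_0)\,d\gamma^1-\varepsilon\int(b-h_1)\,d\gamma^2+\varepsilon\big(m(P)m(Q)-m_\varepsilon\big).$$
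Use (11), (17) and $\int h_0\,d\mu=\int h_1\,d\nu$, and take the infimum over $\gamma$:
$$\liminf Y_\varepsilon\ge\frac{\mathcal I}{16}-\frac14\mathcal D(h)-\frac{\|a+h\|^2+\|b-h\|^2}{2\tau}.$$
By Lemma A.6, smooth 1-Lipschitz truncations do not increase $\mathcal D$. So the infimum defining $\mathcal R$ may be restricted to bounded $h$, and $\liminf Y_\varepsilon\ge c_2$.

**Case 2: $\mathcal I=\infty$.** Suppose that $Y_\varepsilon\le C$ along a sequence $\varepsilon\to0$. Choose $(\alpha_\varepsilon,\beta_\varepsilon)$ within $\varepsilon^2$ of the infimum in (12). Applying (11) with $\tau/2$ in place of $\tau$ gives
$$\mathcal A_\varepsilon(\alpha_\varepsilon,\beta_\varepsilon)+\frac\tau2\big(\mathrm{KL}(\alpha_\varepsilon|\mu)+\mathrm{KL}(\beta_\varepsilon|\nu)\big)\le C\varepsilon^2.$$
Let $(\tilde\rho^\varepsilon,\tilde v^\varepsilon)$ be the optimal curves in (6). By the Benamou–Brenier formula and $\phi\oplus\psi\le d^2$, their kinetic energies are at least $\int\phi\,d\alpha_\varepsilon+\int\psi\,d\beta_\varepsilon$. It follows that $\alpha_\varepsilon\to\mu$ and $\beta_\varepsilon\to\nu$, that $\int_0^1I(\tilde\rho^\varepsilon_s)\,ds\le C$, and that the kinetic energies tend to $\int d^2\,d\gamma_*$.

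After normalizing the masses, the curves are equicontinuous for the Wasserstein distance. A subsequence converges to a curve of minimal kinetic energy from $\mu$ to $\nu$, which must be $(\rho_s)$. Lower semicontinuity of $I$ and Fatou's lemma give $\mathcal I\le C$, a contradiction. ∎
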